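# Adaptivity Gaps Below Two for Influence Maximization on Arborescences with Full-Adoption Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the adaptivity gap of influence maximization on arborescences in the independent cascade model with full-adoption feedback. Chen and Peng proved upper bounds of $2e/(e-1)$ for in-arborescences and $2$ for out-arborescences, and a lower bound of $e/(e-1)\approx1.582$ for both. The best upper bound known before this work was $2$ for each class. We prove that, for every budget, the gap is at most $1.667$ on in-arborescences and at most $7/4$ on out-arborescences. The proofs round a linear relaxation of the adaptive problem with strongly dependent seeds. This avoids the factor $2$ that independent sampling loses even on a directed line.

## 1 Introduction

In the *influence maximization* problem of Kempe, Kleinberg and Tardos [10], one chooses $k$ seed nodes in a network so that a random cascade started from them reaches as many nodes as possible. In the adaptive version [8], the seeds are chosen one at a time. Under *full-adoption feedback*, the whole cascade of each seed is observed before the next is chosen. The *adaptivity gap* is the largest factor by which this information can improve the optimum.

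Chen and Peng [3] gave the first constant bounds in this model: $2e/(e-1)$ for in-arborescences and $2$ for out-arborescences. They proved a lower bound of $e/(e-1)$ on directed lines, which belong to both classes, and asked for the true values. D'Angelo, Poddar and Vinci [4] improved the first bound to $2e^2/(e^2-1)$. Recently, de Azevedo and Hennebelle [5] proved a bound of $2$ for all bi-directed forests.

The value $2$ is a barrier for the two standard ways of removing adaptivity. As shown in [3], sampling seeds independently from the marginals of a policy can lose a factor of $2$ on a directed line, and so can copying the seeds of an independent run of the policy.

We go below $2$ for both classes. For every budget, (i) the gap on in-arborescences is at most $1.667$ (Section 3), and (ii) the gap on out-arborescences is at most $7/4$ (Section 4). The first bound is our main result. It removes almost four fifths of the distance between the known upper and lower bounds, although it does not determine the gap exactly.

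| Class | Lower bound [3] | Upper bound [3] | [4] | [5] | This paper |
|---|---|---|---|---|---|
| In-arborescences | 1.582 | 3.164 | 2.313 | 2 | **1.667** |
| Out-arborescences | 1.582 | 2 | – | 2 | **1.75** |

Both proofs replace the policy by a *fractional cascade*, a linear system satisfied by its activation probabilities. For in-arborescences, the difficulty is that influence arriving from different branches overlaps, and this loss can compound at every merge. We cut the tree into pieces that each consist of one path with small side trees. On each piece we distribute seeds in rounds, one seed per round, and add seeds on the path to repair the overlap as it occurs. The first round has no overlap, and the budget it saves pays for the cut.

For out-arborescences, we space the seeds evenly along every path from the root. This controls only their expected number, and a separate argument enforces the budget.

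The proofs of the lemmas are in the appendix.

### 1.1 Related Work

For general graphs on $n$ nodes, the gap was bounded by $\lceil n^{1/3}\rceil$ in [4] and by $O(\log n/\log\log n)$ in [5]. The latter paper also gives a lower bound of $(3+\sqrt5)/2$ on acyclic graphs. Its bound for forests comes from choosing seeds whose cascade leaves only nodes of small influence, a method different from ours. Constant gaps are also known for myopic feedback [13], and for submodular problems with independent outcomes [1, 2].

Several of our tools are classical. Bounding an adaptive policy by a linear program in its marginals goes back at least to Dean, Goemans and Vondrák [6]. Our relaxation is a local form of the constraints that Chen and Peng [3] use for out-arborescences. Systematic sampling is due to Madow [12], and the rounds of Section 3 resemble fixed-size dependent sampling [7, 14]. Section 4 rounds a mixture of two solutions, as Jain and Vazirani [9] do for $k$-median. Like Li and Svensson [11], it uses a knapsack program with one fractional coordinate.

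## 2 Preliminaries

An influence graph $G=(V,E,p)$ has a probability $p_{uv}$ on each directed edge. In a *realization*, each edge is live independently with its probability. A node is *active* if a seed reaches it along live edges. We write $\sigma_v(S)$ for the probability that the seed set $S$ activates $v$, and put $\sigma(S)=\sum_v\sigma_v(S)$. Each $\sigma_v$ is an average of coverage functions, so it is monotone and submodular [10]. It is also nondecreasing in the edge probabilities.

An adaptive policy $\pi$ selects seeds sequentially. After each selection, it sees the status of every edge leaving an active node. We define $\sigma_v(\pi)$ and $\sigma(\pi)$ as for seed sets. The best spreads attainable with at most $k$ seeds, non-adaptively and adaptively, are $\mathrm{OPT}_N(G,k)$ and $\mathrm{OPT}_A(G,k)$.

**Definition 1 (Adaptivity gap).** The adaptivity gap of a class of influence graphs is the supremum of $\mathrm{OPT}_A(G,k)/\mathrm{OPT}_N(G,k)$ over graphs $G$ in the class and integers $k\ge1$.

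**Definition 2 (Arborescences).** An *in-arborescence* is a rooted tree with every edge directed from child to parent. An *out-arborescence* is a rooted tree with every edge directed from parent to child.

**Definition 3 (Fractional cascade).** A fractional cascade on $G$ is a pair $x,a\in[0,1]^V$ such that
$$a_v=x_v+\sum_{u:(u,v)\in E}p_{uv}a_u\qquad\text{for all }v\in V.$$
The *mass* of a set of nodes is the sum of $x_v$ over the set.

In an arborescence, let $p(w,v)$ be the probability that $w$ reaches $v$, with $p(v,v)=1$. Unrolling the definition gives
$$a_v=\sum_w x_w\,p(w,v).\tag{1}$$

The following lemma is all that we use about adaptive policies.

**Lemma 2.1.** *Let $\pi$ be a policy that selects at most $k$ seeds. After lowering some edge probabilities of $G$, there is a fractional cascade of total mass at most $k$ in which $a_v$ equals the original value of $\sigma_v(\pi)$ for every $v$.*

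Lowering edge probabilities cannot help a seed set. It therefore suffices to round fractional cascades.

## 3 Adaptivity Gap for In-arborescence

**Theorem 3.1.** *Let $G$ be an in-arborescence and $\pi$ a policy that selects at most $k$ seeds. There is a random set $S$, independent of the realization, such that $|S|\le k$ always and*
$$\mathbb E[\sigma_v(S)]\ge\frac{\sigma_v(\pi)}{1.667}\qquad\text{for every node }v.$$
*In particular, the adaptivity gap of in-arborescences is at most $1.667$.*

Put $\gamma=1.667$ and $m=1/\gamma$. Since $5.296<e^\gamma<5.297$, we have
$$0.599<m<0.6\qquad\text{and}\qquad m+(1-m)e^\gamma>e.\tag{2}$$

Fix a fractional cascade on an in-arborescence. Let $T_u$ be the subtree rooted at $u$, and let $X_u$ be its mass. For a non-root node $u$, let $p_u$ be the probability of the edge to its parent, and put $\alpha_u=p_ua_u$. By (1), $\alpha_u\le X_u$.

**Definition 4 (Reduced cascade).** The fractional cascade is *reduced* if every non-root node $u$ satisfies
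$$\alpha_u>\min\{(1-m)X_u,\ 1/2\}.$$

We first round reduced cascades. The proof of the theorem will cut an arbitrary cascade into reduced ones.

Since $a_u\le1$, each node $u$ has at most one child $c$ with $\alpha_c>1/2$. Start at the root and move to such a child for as long as possible. The nodes visited form the *spine*. A child of a spine node that is not itself on the spine is a *side child*.

In a reduced cascade, a side child $c$ satisfies $(1-m)X_c<\alpha_c\le1/2$. With $\ell_c=\alpha_c/X_c$, this gives
$$1-m<\ell_c\le1,\qquad mX_c\ell_c\le m/2,\qquad mX_c<1.\tag{3}$$

**Tokens.** We visit the spine from its deepest node to the root and build a random list of tokens. Each token stands for one seed. At a spine node $u$ there are two kinds.

- A *direct token* seeds $u$. Its *strength* is $1$.
- For a side child $c$ of $u$, a *$c$-token* seeds one node $w\in T_c$, drawn with probability $x_w/X_c$. Its strength is $\ell_c$. By (1), this is the probability that the seed reaches $u$.

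These draws are made independently after the list is complete, and $S$ is the resulting seed set. The list will never contain two $c$-tokens for the same $c$.

The *level* $B$ is the conditional probability, given the current list, that its tokens activate the current spine node. Put $M=\mathbb E[B]$. Different side trees are disjoint, so appending a token of strength $q$ changes $B$ to $B+q(1-B)$. Moving from $u$ to its parent multiplies $B$ by $p_u>0$.

**Batches and Rounds.** A *batch* appends one token of a given kind whenever a chosen event $A$ occurs. The event depends only on the current list and a fresh coin. If the token has strength $q$, the batch has
$$\textit{size }\ d=\Pr[A],\qquad \textit{overlap }\ dq\,\mathbb E[B\mid A].$$
It increases $M$ by $dq$ minus its overlap.

Batches are grouped into *rounds*. Let $W$ be the event that no token has been appended in the current round. Every batch will have $A\subseteq W$. When $\Pr[W]$ reaches $0$, the round is *complete* and a new round starts. A *regular batch* of size $d\le\Pr[W]$ uses the event that $W$ occurs and a fresh coin of bias $d/\Pr[W]$ shows heads.

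**Seeding Process.** Start with the empty list. At each spine node $u$, do the following.

1. For each side child $c$ of $u$ in turn, append $c$-tokens in batches of total size $mX_c$.
   - If $mX_c\le\Pr[W]$, use one regular batch.
   - Otherwise, complete the round with a regular batch of size $d=\Pr[W]$. Open the next round with an *exceptional batch* of size $mX_c-d$. Its event is that the list has no $c$-token and a fresh coin of bias $(mX_c-d)/(1-d)$ shows heads. This bias is below $1$ by (3).
2. While $M<ma_u$, append a regular batch of direct tokens, as large as possible subject to keeping $M\le ma_u$.

The sizes and overlaps of all batches are deterministic numbers. Let $K$ be the total size and $C$ the total overlap. The first lemma says that the process covers every node as required, and that its only extra cost is the overlap.

**Lemma 3.2.** *On a reduced cascade of total mass $X$, the process terminates and keeps $M\le m$ throughout. It gives $\mathbb E[\sigma_v(S)]=ma_v$ for every node $v$. The length of the list lies in $\{\lfloor K\rfloor,\lceil K\rceil\}$ and has mean*
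$$K=mX+C.$$

It remains to bound the overlap. A regular batch is applied at average level $f=\mathbb E[B\mid W]$. As a round proceeds, the outcomes that have already received a token account for a growing share of $M$. Since $M\le m$, this limits $f$. To quantify the effect, define
$$H(z,d)=-m\ln\bigl(1-z(1-e^{-\gamma d})\bigr)=d-m\ln\bigl(z+(1-z)e^{\gamma d}\bigr)$$
whenever $d\ge0$ and $z(1-e^{-\gamma d})<1$. This function is convex and nondecreasing in $z$.

**Lemma 3.3.** *Suppose that $mf\le zM$ at some moment of a round, where $z\ge0$. Suppose that the remaining batches of the round are regular and have total size $d$, with $z(1-e^{-\gamma d})<1$. Then their total overlap is at most $H(z,d)$.*

An exceptional batch need not be applied at the average level. The next lemma controls its effect.

**Lemma 3.4.** *Let an exceptional batch have size $s$ and overlap $sw$. Then $w\le m$ and $sw\le m/2$. Immediately after the batch, $mf\le z_s(w)M$, where*
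$$z_s(w):=\frac{m-s(1-m+w)}{1-s}\ge0.$$

Together, these two lemmas bound the overlap of any round.

**Lemma 3.5.** *A complete round has overlap at most $1-m$. An incomplete round of total size $r$ has overlap at most $(1-m)r+1/10$.*

**Proof of Theorem 3.1.** We first claim that the process, run on a reduced cascade of mass $X$, satisfies
$$K\le X-\min\{(1-m)X,\ 1/2\}.\tag{4}$$
The first round has no overlap, because it appends tokens only to empty lists. If $K\le1$, then $C=0$ and $K=mX$, which gives (4). If $K>1$, then Lemmas 3.2 and 3.5 give
$$K\le mX+(1-m)(K-1)+\tfrac1{10}.$$
Hence $K\le X-(0.9-m)/m\le X-1/2$, since $m<0.6$. This proves (4).

Now take the fractional cascade given by Lemma 2.1. Examine the non-root nodes, children before parents. When examining $u$, let $X_u$ be the current mass of the subtree still attached to $u$. If
$$\alpha_u\le\min\{(1-m)X_u,\ 1/2\},\tag{5}$$
delete the edge leaving $u$ and add $\alpha_u$ to the $x$-value of its parent.

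This operation preserves the vector $a$ and the equations of Definition 3. Later steps do not change $X_u$. The result is therefore a forest whose components carry reduced cascades. Its total mass is at most $k+\sum_{u\text{ cut}}\alpha_u$.

Run the process on each component, and let $K_1,K_2,\dots$ be the total sizes. By (4) and (5), a component rooted at a cut node $u$ has $K_i\le X_u-\alpha_u$. The remaining component has $K_i$ at most its mass. Summing gives $\sum_iK_i\le k$.

To meet the budget in every outcome, draw $U$ uniformly from $[0,1)$ and put
$$N_i=\lfloor U+K_1+\dots+K_i\rfloor-\lfloor U+K_1+\dots+K_{i-1}\rfloor.$$
Then $\sum_iN_i\le k$. Moreover, $N_i\in\{\lfloor K_i\rfloor,\lceil K_i\rceil\}$ has mean $K_i$, so it is distributed as the length of the $i$th list. Sample that list conditionally on its length being $N_i$. Each component keeps its original distribution of seeds, and the union $S$ has at most $k$ nodes.

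In the forest, $\mathbb E[\sigma_v(S)]=ma_v=m\sigma_v(\pi)$ for all $v$. Restoring the deleted edges and the original probabilities can only increase $\sigma_v(S)$. Summing over $v$ gives $\mathrm{OPT}_N(G,k)\ge m\,\sigma(\pi)$. ∎

## 4 Adaptivity Gap for Out-arborescence

**Theorem 4.1.** *The adaptivity gap of out-arborescences is at most $7/4$.*

Evenly spaced seeds cover every path from the root efficiently. On a branching tree, however, their total number can vary widely. We therefore use only part of the budget in expectation, and keep
$$g=0.198k+0.23$$
seeds in reserve.

**Lemma 4.2.** *Let $(x,a)$ be a fractional cascade of total mass at most $k$ on an out-arborescence. There is a random set $S$ with $\mathbb E|S|\le k-g$ and $\mathbb E[\sigma_v(S)]\ge\frac47a_v$ for all $v$.*

The reserve is enough to turn an expected budget into a strict one.

**Lemma 4.3.** *If $G$ is an out-arborescence and a random set $S$ satisfies $\mathbb E|S|\le k-g$, then $\mathbb E[\sigma(S)]\le\mathrm{OPT}_N(G,k)$.*

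**Proof of Theorem 4.1.** Apply Lemma 2.1 to an optimal policy, and let $S$ be the random set of Lemma 4.2. Restore the original edge probabilities. By Lemma 4.3,
$$\mathrm{OPT}_N(G,k)\ge\mathbb E[\sigma(S)]\ge\frac47\sum_va_v=\frac47\,\mathrm{OPT}_A(G,k).\qquad∎$$

## 5 Conclusion

Together with the lower bound of [3], our results place the adaptivity gap in $[e/(e-1),\,1.667]$ for in-arborescences and in $[e/(e-1),\,7/4]$ for out-arborescences. We have not determined either value. Our regular batches ignore which outcomes have low levels at the start of a round, and using this information is a natural way to try to improve the first bound. It would also be interesting to know whether the bound of $2$ for all bi-directed forests [5] can be lowered.

## References

1. A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science* 62, 2016.
2. D. Bradac, S. Singla and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. *APPROX/RANDOM*, 2019.
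3. W. Chen and B. Peng. On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback. *ISAAC*, 2019. arXiv:1907.01707.
4. G. D'Angelo, D. Poddar and C. Vinci. Better bounds on the adaptivity gap of influence maximization under full-adoption feedback. *Artificial Intelligence* 318, 2023. arXiv:2006.15374.
5. G. de Azevedo and U. Hennebelle. Adaptivity gaps for influence maximization: percolation and depletion. arXiv:2611.39973, 2026.
6. B. Dean, M. Goemans and J. Vondrák. Approximating the stochastic knapsack problem: the benefit of adaptivity. *FOCS*, 2004.
7. J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika* 85, 1998.
8. D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR* 42, 2011.
9. K. Jain and V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *JACM* 48, 2001.
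10. D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
11. S. Li and O. Svensson. Approximating $k$-median via pseudo-approximation. *STOC*, 2013.
12. W. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20, 1949.
13. B. Peng and W. Chen. Adaptive influence maximization with myopic feedback. *NeurIPS*, 2019.
14. A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.

# Appendix

## A Missing Proof from Section 2

**Proof of Lemma 2.1.** Let $a_v=\sigma_v(\pi)$, and let $\hat x_v$ be the probability that $\pi$ selects $v$. Then $\sum_v\hat x_v\le k$.

Fix an edge $(u,v)$ and two realizations that differ only on this edge. A seed set reaches $u$ in one of them exactly when it does in the other. As long as the selected seeds do not reach $u$, the feedback is the same in both, so the policy makes the same next choice. Thus the event that $u$ is eventually active is independent of the status of $(u,v)$.

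An active node is a seed or has a live edge from an active node. The union bound gives
$$a_v\le\hat x_v+\sum_{u:(u,v)\in E}p_{uv}a_u.$$
For each $v$, multiply $\hat x_v$ and the probabilities of all edges entering $v$ by a common factor in $[0,1]$ that makes this an equality. Let $x_v$ be the scaled value of $\hat x_v$. ∎

## B Missing Proofs from Section 3

**Proof of Lemma 3.2.** We show by induction that $M=ma_u$ when the process finishes at a spine node $u$. On arrival at $u$ we have $M=m\alpha_{u'}$, where $u'$ is the spine child of $u$, or $M=0$ if there is none.

The batches of a side child $c$ raise $M$ by at most $mX_c\ell_c=m\alpha_c$. So $M\le ma_u$ throughout Step 1. Each batch in Step 2 either reaches $M=ma_u$ or completes a round. A whole round of direct tokens at $u$ would give $M=1$, so Step 2 terminates. In particular, $M\le m$ at all times.

Later tokens seed only nodes outside $T_u$. Hence $\mathbb E[\sigma_u(S)]=ma_u$ for each spine node $u$. If $v\in T_c$ for a side child $c$, the list contains one $c$-token with probability $mX_c$, and none otherwise. By (1),
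$$\mathbb E[\sigma_v(S)]=mX_c\sum_{w\in T_c}\frac{x_w}{X_c}\,p(w,v)=ma_v.$$

Let $D_u$ be the total size of the direct batches at $u$, and let $C_u$ be the total overlap of all batches at $u$. Computing the increase of $M$ at $u$ in two ways gives
$$m\Bigl(x_u+\sum_c\alpha_c\Bigr)=D_u+\sum_cm\alpha_c-C_u,$$
where $c$ ranges over the side children of $u$. Thus $D_u=mx_u+C_u$. Adding the sizes $mX_c$ and summing over the spine gives $K=mX+C$.

Finally, each complete round has size $1$ and appends exactly one token. An incomplete round appends at most one. This proves the claim about the length. ∎

**Proof of Lemma 3.3.** A regular batch does not change $f$, because its coin is independent of the list. Moving along the spine multiplies $f$ and $M$ by the same positive number. If $f=0$ initially, there is therefore no overlap. Assume $f>0$, so that $z>0$, and put $R=M/f$. Moves along the spine leave $R$ unchanged.

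Regard each batch as being applied continuously, and let a batch of size $d'$ and strength $q$ last for time $qd'$. The total time is at most $d$. Overlap accumulates at rate $f$, and $M$ grows at rate $1-f$. Since $M\le m$, we have $f\le m/R$, and so
$$R'=\frac1f-1\ge\gamma(R-m).$$
Thus $(R-m)e^{-\gamma\tau}$ is nondecreasing in the time $\tau$. As $R(0)\ge m/z$,
$$R(\tau)\ge\frac mz\bigl(z+(1-z)e^{\gamma\tau}\bigr).$$
The right side is positive for $\tau\le d$ by hypothesis. Using $f\le m/R$ again, the overlap is at most
$$\int_0^d\frac{z}{z+(1-z)e^{\gamma\tau}}\,d\tau=H(z,d).\qquad∎$$

**Proof of Lemma 3.4.** Let the batch belong to the side child $c$ of $u$, and write $\ell=\ell_c$. Let $d<1$ be the size of the preceding batch of $c$-tokens. Let $b$ be the average level, just before the exceptional batch, on the event that the list has no $c$-token. Then $w=\ell b$, and (3) gives $sw\le s\ell\le m/2$.

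Before any $c$-token was appended, we had $M\le m(a_u-\alpha_c)\le m-mX_c\ell$, as in the proof of Lemma 3.2. The levels of lists without a $c$-token have not changed since then. Therefore
$$(1-d)b\le m-mX_c\ell\le m-d\ell.$$
In particular, $\ell>m$ implies $b\le m$. So $\min\{\ell,b\}\le m$, and $w\le m$.

After the batch, the average level on its event is $y=b+\ell(1-b)$. We claim that
$$y-w=\ell(1-b)+(1-\ell)b\ge1-m.$$
If $\ell\le m$, then both $\ell$ and $1-\ell$ are at least $1-m$, by (3), and the claim follows. If $\ell>m$, the expression decreases in $b$, and $b\le m$. It is then at least $\ell(1-m)+(1-\ell)m\ge1-m$.

The batch is the first of its round, so afterwards $0<M=sy+(1-s)f\le m$. Hence
$$0\le(1-s)\frac{mf}{M}=m-\frac mM\,sy\le m-sy\le m-s(1-m+w).\qquad∎$$

**Proof of Lemma 3.5.** We first record three bounds on $H$:
$$H(m,1)\le1-m,\qquad H(1-m,d)\le(1-m)d,\qquad H(m,d)\le(1-m)d+\tfrac1{20}.\tag{6}$$
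The first follows from (2). The second follows from the integral formula in the proof of Lemma 3.3. For the third, the weighted AM–GM inequality gives
$$m+(1-m)e^{\gamma d}=(1-m)\cdot\frac m{1-m}+m\cdot\frac{1-m}{m}e^{\gamma d}\ge\Bigl(\frac{1-m}m\Bigr)^{2m-1}e^d.$$
So $H(m,d)-(1-m)d\le m(2m-1)\ln\frac m{1-m}\le0.12\ln1.5<1/20$.

A round without an exceptional batch starts with $f=M$. Lemma 3.3 with $z=m$, together with (6), proves both claims for such a round.

Now let the round start with an exceptional batch of size $s$ and overlap $sw$. Put $\lambda=1-s>0$, and let $d\le\lambda$ be the total size of the remaining batches. By Lemmas 3.3 and 3.4, the overlap of the round is at most
$$Q(w):=sw+H(z_s(w),d),$$
provided that $H$ is defined there. Inequality (7) below shows that it is defined for every $w\ge0$. The function $Q$ is convex, so it suffices to bound it at the endpoints of an interval containing $w$.

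*The left endpoint $w=0$.* We have $z_s(0)=1-m+(2m-1)/\lambda$. Thus $z_s(0)(1-e^{-\gamma\lambda})=F(\gamma\lambda)$, where
$$F(v)=\Bigl(1-m+\frac{2-\gamma}{v}\Bigr)(1-e^{-v}),\qquad F'(v)=e^{-v}\Bigl(1-m-(2-\gamma)\frac{e^v-1-v}{v^2}\Bigr).$$
The quotient $(e^v-1-v)/v^2$ increases with $v$ and is below $1$ at $v=\gamma$. Also $2-\gamma<1-m$. Hence $F$ increases on $(0,\gamma]$, and $F(\gamma\lambda)\le F(\gamma)=m(1-e^{-\gamma})$. This is the case $d=\lambda$ of
$$z_s(0)(1-e^{-\gamma d})\le m(1-e^{-\gamma(s+d)})<1.\tag{7}$$
The ratio $(1-e^{-\gamma d})/(1-e^{-\gamma(s+d)})$ is nondecreasing in $d$, so (7) holds for all $d\le\lambda$. It follows that $Q(0)\le H(m,s+d)$. By (6), $Q(0)$ satisfies both claimed bounds.

*The right endpoint for a complete round.* Here $d=\lambda$, and we use $w\le m$. Since $1-z_s(m)=(1-m)/\lambda$,
$$Q(m)=sm+\lambda-m\ln L(\lambda),\qquad\text{where }L(\lambda)=1+(1-m)\int_0^\gamma e^{\lambda v}\,dv.$$
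The function $L$ is a positive mixture of exponentials, so $\ln L$ is convex. Direct calculation gives
$$L(1)=m+(1-m)e^\gamma>e,\qquad L'(1)=(1-m)\bigl((\gamma-1)e^\gamma+1\bigr)=(\gamma-1)L(1).$$
The tangent at $1$ yields $\ln L(\lambda)\ge1-(\gamma-1)s$. Therefore
$$Q(m)\le sm+(1-s)-m+(1-m)s=1-m.$$

*The right endpoint for an incomplete round with $s\le1/2$.* We again use $w\le m$. Since $1-m\ge2(2m-1)$,
$$z_s(m)=m-\frac{(1-m)s}{1-s}\le(1-2s)m+2s(1-m).$$
Monotonicity and convexity of $H$, together with (6), give
$$Q(m)\le sm+(1-m)d+\frac{1-2s}{20}\le(1-m)(s+d)+\frac s5+\frac{1-2s}{20}.$$
The last two terms sum to at most $1/10$.

*The right endpoint for an incomplete round with $s>1/2$.* Here we use $w\le m/(2s)$. Since $m/2\le1-m$,
$$z_s\Bigl(\frac m{2s}\Bigr)=\frac{m/2-s(1-m)}{1-s}\le1-m.$$
By (6),
$$Q\Bigl(\frac m{2s}\Bigr)\le\frac m2+(1-m)d\le(1-m)(s+d)+m-\frac12,$$
and $m-1/2<1/10$. ∎

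## C Missing Proofs from Section 4

**Proof of Lemma 4.2.** Put
$$t=0.802,\qquad\psi(s)=t(1-e^{-s/t}),\qquad\beta=\psi(1)=0.57150\ldots$$
Then $\beta>4/7$ and $t-\beta>0.23$.

Let $P_v$ be the mass of the path from the root to $v$, including $v$. If $P_v-x_v<1<P_v$, split $v$ into two consecutive nodes joined by an edge of probability $1$. Divide $x_v$ between them so that the first has path mass exactly $1$. A seed at either copy is read as a seed at $v$, and the second copy has the same $a$-value as $v$. We may thus assume that no node has $P_v-x_v<1<P_v$.

Call $v$ *early* if $P_v\le1$. The root is early. Put $\tau_v=\beta x_v$ for early nodes and $\tau_v=tx_v$ for the others. Draw $U$ uniformly from $[0,1)$. Let $U_v$ be the fractional part of $U+\sum_w\tau_w$, where $w$ ranges over the path from the root to $v$. Define
$$S=\{v:U_v<\tau_v\}.$$

Each $U_v$ is uniform, so $\mathbb E|S|=\sum_v\tau_v$. If all nodes are early, this is at most $\beta k\le tk-(t-\beta)$. Otherwise the early nodes have mass at least $1$, and again $\mathbb E|S|\le tk-(t-\beta)$. In both cases $\mathbb E|S|\le k-g$.

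We prove by induction from the root that
$$\Phi_v(s):=\mathbb E\bigl[\sigma_v(S)\,\mathbf 1\{U_v<s\}\bigr]\ge a_v\psi(s)\qquad(0\le s\le1).\tag{8}$$
Taking $s=1$ then proves the lemma.

Suppose that $v$ is early, and list $v$ and its ancestors as $v_1=v,v_2,\dots$. The node $v_i$ is a seed exactly when
$$\sum_{j<i}\tau_{v_j}\le U_v<\sum_{j\le i}\tau_{v_j}.$$
These intervals are disjoint and lie in $[0,\beta)$. On the $i$th interval, $\sigma_v(S)=p(v_i,v)$. Thus $\sigma_v(S)$ is a nonincreasing function of $U_v$ that vanishes on $[\beta,1)$. By (1), its integral is $\beta a_v$. Hence $\Phi_v(s)\ge a_v\min\{s,\beta\}\ge a_v\psi(s)$.

Suppose that $v$ is not early, and let $u$ be its parent. Write $x=x_v$ and $\alpha=p_{uv}a_u$, so that $a_v=x+\alpha\le1$. For $s\le tx$ we have $\Phi_v(s)=s\ge a_v\psi(s)$. For $s>tx$,
$$\Phi_v(s)=tx+p_{uv}\Phi_u(s-tx)\ge tx+\alpha\psi(s-tx).$$
The right side minus $a_v\psi(s)$ equals $te^{-s/t}\bigl(x-\alpha(e^x-1)\bigr)$. This is nonnegative, because $\alpha(e^x-1)\le(1-x)(e^x-1)\le x$. So (8) holds. ∎

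The proof of Lemma 4.3 uses a standard interpolation property of submodular functions.

**Lemma C.1.** *Let $\varphi$ be monotone and submodular. Let $|A|=j\le n=|B|$ and $\lambda\in[0,1]$, and let $k'$ be an integer with*
$$\delta:=k'-(1-\lambda)j-\lambda n\ge0.$$
*If $k'\ge n$ or $\delta\ge j(k'-j)/n$, then some subset of $A\cup B$ of size at most $k'$ has value at least $(1-\lambda)\varphi(A)+\lambda\varphi(B)$.*

**Proof.** If $k'\ge n$ or $\varphi(A)\ge\varphi(B)$, take the better of $A$ and $B$, choosing $A$ in a tie. Otherwise $j\le k'<n$, and the condition on $\delta$ rearranges to $\lambda\le(k'-j)/n$.

Add the elements of $B$ to $A$ in uniformly random order. By submodularity, the expected increments are nonincreasing. The first $k'-j$ of them therefore sum to at least
$$\frac{k'-j}{n}\bigl(\varphi(A\cup B)-\varphi(A)\bigr)\ge\lambda\bigl(\varphi(B)-\varphi(A)\bigr).\qquad∎$$

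**Proof of Lemma 4.3.** Maximizing the expected spread over distributions of expected size at most $k-g$ is a linear program with two constraints besides nonnegativity. We may therefore assume that $S$ equals $S_1$ with probability $1-\lambda$ and $S_2$ with probability $\lambda$. Write $k_i=|S_i|$, with $k_1\le k_2$.

If $k_2\le k$ or $k_1(k-k_1)\le gk_2$, then Lemma C.1 with $k'=k$ finishes the proof. So assume that
$$k_1(k-k_1)>gk_2\ge g(k+1).\tag{9}$$

*Bounding the two sizes.* By (9), $k^2/4>g(k+1)$. This says that $0.052k^2>0.428k+0.23$, which forces $k\ge9$. Put
$$h=4g-\tfrac94=0.792k-1.33.$$
Then $g>1$, $h>4$ and $h>0.632k$. By (9),
$$\frac{k_2}2<\frac{k^2}{8g}<0.632k<h.$$
We also have $k_1<h$. Otherwise $k_1(k-k_1)\le h(k-h)$, since $h>k/2$. This would contradict (9), because
$$g(k+1)-h(k-h)\ge0.033k^2-0.35k+1.99>0.$$

*Splitting the tree.* Let $r$ be a centroid of the underlying tree with respect to $S_2$. That is, each component $V_i$ of $G-r$ contains at most $k_2/2$ nodes of $S_2$. Put $A_i=S_1\cap V_i$ and $B_i=S_2\cap V_i$. All these sets have size less than $h$.

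For $A\subseteq V_i$, define the monotone submodular function $\varphi_i(A)=\sum_{v\in V_i}\sigma_v(A\cup\{r\})$. Every path between different components passes through $r$. So for every seed set $T$,
$$\sigma(T\cup\{r\})=1+\sum_i\varphi_i(T\cap V_i).\tag{10}$$
Consider the following linear program in variables $\lambda_i\in[0,1]$:
$$\text{maximize }\ 1+\sum_i\bigl((1-\lambda_i)\varphi_i(A_i)+\lambda_i\varphi_i(B_i)\bigr)\quad\text{subject to }\ \sum_i\bigl((1-\lambda_i)|A_i|+\lambda_i|B_i|\bigr)\le k-g.$$
The point with all $\lambda_i=\lambda$ is feasible and has value at least $\mathbb E[\sigma(S)]$. An optimal vertex has at most one fractional coordinate.

*Rounding.* Seed $r$. In each component with an integral coordinate, take $A_i$ if $\lambda_i=0$ and $B_i$ if $\lambda_i=1$. If there is no fractional coordinate, we are done, since $g>1$.

Otherwise, let $j\le n$ be the sizes of the two sets in the fractional component, and let $k'$ be the unused part of the budget $k$. The surplus $\delta$ of Lemma C.1 is at least $g-1$. If $k'<n$, then $1\le n<h$ and
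$$\frac{j(k'-j)}{n}\le\frac{(n-1)^2}{4n}\le\frac{(h-1)^2}{4h}\le\frac{h-7/4}{4}=g-1.$$
So Lemma C.1 applies to this component whether or not $k'<n$. By (10), the resulting set of at most $k$ seeds has spread at least the value of the program, and hence at least $\mathbb E[\sigma(S)]$. ∎
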